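\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RT}{\textup{\textsc{RelayTree}}}
\newcommand{\RP}{\textup{\textsc{RelayProx}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dev}{dev}

\title{Almost-Linear Total Communication for the Graph Fused Lasso\\
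and Submodular Regularizers on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized local coordination makes the cost of one iteration of decentralized
optimization independent of the network. We show that, for the $\ell_1$ network
lasso, the cost of the entire computation can be made independent of it as
well. On any connected network of $n$ nodes with models in $\R^d$, a
deterministic protocol evaluates the proximal map of the full regularizer to
accuracy $\varepsilon$ with $d\,n^{1+o(1)}\operatorname{polylog}(1/\varepsilon)$
bits, where every bit is charged at every hop. If each of the $m$ pairwise terms
is known only to an endpoint, $m$ replaces $n$. Smooth, strongly convex losses
cost a further factor $\sqrt{L/\mu}$. The bounds involve no diameter, degree or
spectral gap, and they are polylogarithmic in the edge weights. The factor $dn$
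is necessary on every network, up to a logarithm. The results extend to
coordinatewise convex submodular regularizers on hyperedges of any size, and
they give exact maximum-flow and minimum-cost-flow values with $m^{1+o(1)}$
bits. Local computation is unrestricted.
\end{abstract}

\noindent\textbf{Keywords:} decentralized optimization, message complexity,
partial separability, fused lasso, submodularity

\section{Introduction}

The nodes of a network often fit separate models that are tied together by a
regularizer. Lin, Kuang, Alacaoglu and Friedlander~\cite{LKAF} write this task as
\begin{equation}\label{eq:problem}
\min_{x\in\R^{nd}}\ H(x):=\sum_{i=1}^n f_i(x_i)+G(x),\qquad
G(x):=\sum_{j=1}^m G_j(x_{S_j}),
\end{equation}
where the convex loss $f_i$ is private to node $i$ and $G_j$ couples the nodes
in $S_j$. They identify the proximal map of $G$ as the expensive step and avoid
it by letting each node sample one term. For pairwise terms, their
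\textsc{RandomEdge} method sends two vectors per iteration in expectation on any
graph. Its iteration bound, however, is of order $m^2/\varepsilon$ even for
strongly convex losses. They leave open whether structure in $G$ can reduce the
dependence on $m$.

What a network pays for is the total over all iterations. We prove that the
following structure brings this total down to $n^{o(1)}$ numbers per node and
coordinate, on average, at any inverse-polynomial accuracy.

\begin{definition}[L-Convexity \cite{Murota}]
A function $h:\R^V\to\R$ is \emph{L-convex} if it is convex, is unchanged by
adding a constant to all coordinates, and satisfies
$h(\phi\vee\psi)+h(\phi\wedge\psi)\le h(\phi)+h(\psi)$, where $\vee$ and
$\wedge$ are the coordinatewise maximum and minimum.
\end{definition}

\subsection{Fused and Submodular Regularizers}

Any convex function of a difference $\phi_i-\phi_j$ is L-convex, and so are sums
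of L-convex functions. The Lov\'asz extension of any submodular set
function~\cite{Bach} is L-convex after a linear term is moved into a loss.

\begin{assumption}\label{ass:net}
The communication graph is connected, and all nodes know it and the sets $S_j$.
Each $S_j$ has a member, its \emph{host}, that is adjacent to the other members.
Each $G_j$ is $c$-Lipschitz and has the form
$\sum_{k=1}^dG_{jk}((x_{i,k})_{i\in S_j})$ with every $G_{jk}$ L-convex.
\end{assumption}

This covers the graph fused lasso, or $\ell_1$ network lasso,
$\sum_{ij}w_{ij}\|x_i-x_j\|_1$, which is one of the two benchmarks
of~\cite{LKAF}. It also covers Huber and one-sided penalties and hypergraph
total variation. For $d\ge2$ it excludes their other benchmark, the Euclidean
network lasso~\cite{HLB}.

The cost of a protocol is the number of bits sent over edges, so a relayed bit
is charged at each hop. Local computation is free. The regularizer is
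\emph{private} if only the host knows $G_j$, and \emph{shared} if all nodes know
it. We put
\[
N:=n+\textstyle\sum_j|S_j|\ \text{ (private)},\qquad N:=n\ \text{ (shared)}.
\]
Throughout, $n^{o(1)}$ stands for $2^{O(\sqrt{\log n\log\log n})}$, and
$\tilde O$ hides a fixed power of the logarithms of the problem parameters and
their reciprocals.

\subsection{Distance Bottleneck}

Methods that talk only to neighbors need many iterations. Methods that gather
the data pay the diameter for every number. There is room between the two,
because every graph splits into clusters of radius about $r$ with about $n/r$
boundary nodes. The total cost is almost linear if, at every scale $r$, a
cluster exchanges few bits per boundary node \emph{over the whole run}. Nesting
one solver inside another does not achieve this, since every outer step triggers
new inner solves and the costs of the scales multiply.

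\subsection{Lazy Hierarchical Coordination}

We let all scales decrease one potential function. A cluster presents itself to
its parent as a sparse graph of \emph{links} between boundary variables. Each
link has two prices, which are announced again only when they drift. The link
also places a load on the edges beneath it, in proportion to the cost of an
announcement. Its prices can then drift only when the potential falls by enough
to pay for the message. As a result, the costs of the scales add.

\subsection{Contributions and Roadmap}

\begin{description}[leftmargin=0cm,font=\normalfont\itshape]
\item[Hierarchical method] (Section~\ref{sec:method}). \RT\ minimizes a sum of
L-convex functions held at the leaves of a tree. Its cost is proportional to the
sizes of the interfaces, weighted by arbitrary prices per bit
(Theorems~\ref{thm:cost} and~\ref{thm:tree}).
\item[Network specialization] (Section~\ref{sec:network}). \RP\ places such a
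tree on any graph and evaluates $\prox_G$ with $\tilde O(dNn^{o(1)})$ bits
(Theorem~\ref{thm:prox}).
\item[Total communication] (Section~\ref{sec:main}). Problem~\eqref{eq:problem}
costs $\tilde O(dNn^{o(1)}\sqrt{L/\mu})$ bits (Theorem~\ref{thm:main}). Every
network needs $\Omega(dn/\log n)$ bits (Proposition~\ref{prop:lower}).
\item[Exact flow values] (Corollary~\ref{cor:flow}). A network can compute its
own maximum-flow or minimum-cost-flow value with $m^{1+o(1)}$ bits.
\end{description}

\begin{table}[t]
\centering
\caption{Total communication per coordinate for the $\ell_1$ network lasso on a
graph of diameter $D$, to squared distance $\varepsilon$. The weights, $L$ and
$\mu$ are constants, and logarithms are omitted. Rows 3--5 are our counts for
direct network implementations.}\label{tab:compare}
\smallskip
\begin{tabular}{@{}lc@{}}
\toprule
Method & Total communication\\
\midrule
\RP\ (this paper) & $n^{1+o(1)}$ shared, $m^{1+o(1)}$ private\\
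\textsc{RandomEdge}~\cite{LKAF} & $m^2/\varepsilon$\\
Accelerated dual coordinate descent~\cite{EN} & $m^{3/2}/\sqrt\varepsilon$\\
Proximal map evaluated at one node & $nD$ shared, $mD$ private\\
Interior-point method~\cite{LS,deVos} & $m\,n^{1/2+o(1)}$\\
\midrule
Lower bound on every graph & $n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Table~\ref{tab:compare} compares the available approaches. Vaidyan, Friedlander
and Alacaoglu~\cite{VFA} extend the rates of~\cite{LKAF} to the last iterate for
smooth losses. Overlapping Schwarz methods~\cite{SZA} and message passing on
tree clusters~\cite{DMS} also use clusters, with rates that depend on the
conditioning of the coupled problem. We know of no earlier bound for the graph
fused lasso that is both almost linear on every network and polylogarithmic in
the accuracy.

A second line of work counts bits but ignores distance. Decomposable convex
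problems need $\tilde O(\sum_j|S_j|^2)$ bits on a blackboard when
$d=1$~\cite{DJLPY,GLP}. Two parties can solve bipartite matching with
$\tilde O(n)$ bits~\cite{BBEMN} and minimum-cost flow with $\tilde O(n^{3/2})$
bits~\cite{GJ,BSW}. Even a linear-cost protocol with a coordinator would cost up
to $nD$ on a network. With distance charged, Dufoulon et al.~\cite{DPPPR} reduce
the message complexity of shortest paths and bipartite matching by simulating
algorithms on one level of clusters. Their nodes do not know the graph in
advance.

Our cycle moves follow the $\ell_1$ interior-point method of Chen et
al.~\cite{CKLPPS}. That algorithm and its near-linear successor~\cite{Near} are
analyzed in a shared memory, where distance is free. Lee and Sidford~\cite{LS}
showed that barrier weights can scale with the dimension instead of the number
of constraints. Our probes adapt the exponential demands of Haeupler, R\"acke
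and Ghaffari~\cite{HRG}, and Axiotis et al.~\cite{AKMSV} approximate submodular
terms by graphs. Our comparison lemma builds on arguments of
Razborov~\cite{Razborov} and of Feige, Mirrokni and Vondr\'ak~\cite{FMV}.

\section{The RelayTree Method}\label{sec:method}

Consider a rooted tree of \emph{agents}, with all leaves at level $0$ and the
root at level $\nu\ge1$. There are $n\ge2$ scalar variables, including a
\emph{ground} variable $o$. Leaf $C$ knows an L-convex function $h_C$ of a set
$V_C\ni o$ of variables. The goal is to minimize $h=\sum_Ch_C$.

For $C$ other than the root, the set $T_C$ of \emph{terminals} consists of $o$
and the variables that occur in leaves both inside and outside the subtree of
$C$. For an internal agent, $V_C$ is the union of the terminal sets of its
children. A bit sent between $C$ and its parent costs $K_C\ge1$. Put
\[
W:=\sum_{C\ne\mathrm{root}}K_C|T_C|,\qquad
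\cB:=\{\phi:\max\phi-\min\phi\le1\},
\]
where $\cB$ is taken in whichever set of variables is under discussion.

\begin{assumption}\label{ass:tree}
Each $h_C$ vanishes at $0$ and is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$.
The function $h$ attains its minimum $h^*$ in $\cB$. The tree, the sets $V_C$,
the costs $K_C$ and the numbers $\Lambda\ge1\ge\varepsilon>0$ are known to all
agents.
\end{assumption}

We use the parameters
\begin{gather*}
b=\lceil\log_2(4nW\Lambda/\varepsilon)\rceil,\quad q=\lceil\log_2n\rceil+2,\quad
\Gamma_0=2W\Lambda,\quad \gamma=1/\lceil300nW\Gamma_0/\varepsilon\rceil,\\
M=2Wn^2/\gamma,\quad \omega=\varepsilon/(8M),\quad \alpha=1/100,\quad
Q=c_1W\nu b^2,\quad \eta=(q^\nu b)^{-c_2}.
\end{gather*}
Here $c_1$ and then $c_2$ are chosen as sufficiently large absolute constants.
Lemma~\ref{lem:range} supplies range bounds $U_0=2^{O(b)}$ and
$U=2^{O(\nu^2b)}$.

The method runs in phases with $\Gamma=\Gamma_0,\Gamma_0/2,\dots$, and stops
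after the first phase with $\Gamma\le4\varepsilon$. Within a phase,
$\tau:=\Gamma/Q$.

\subsection{Lower-Bound Certificates}

A leaf $C$ has a \emph{base edge} $e=(i,j,a_e)$ for every pair $i<j$ in $V_C$
and every $a_e\in\gamma\mathbb Z\cap(-1,1)$. These edges form the set $E_C$. For
an edge from $i$ to $j$, write $\nabla_e\phi=\phi_j-\phi_i$. Each base edge has
two \emph{hinges} $t_e^\pm(\phi)=\max\{\pm(\nabla_e\phi-a_e),0\}$, and there are
at most $M$ hinges in all.

The leaf stores hinge weights $w_e^\pm$ and a vector $p_C\in\R^{V_C}$ that is
fixed during the phase. The entries of each $p_C$ sum to zero, and
$\sum_Cp_C=0$. The base edges of all leaves together carry a circulation $y$,
with \emph{residuals} $r_e^\pm=w_e^\pm\mp y_e>0$. Define
\begin{align*}
\beta_C(w)&=\max_{\phi\in\cB}\{\ip{p_C}\phi+\ip w{t(\phi)}-h_C(\phi)\},\\
\Delta_C(\phi)&=h_C(\phi)-\ip{p_C}\phi
 -\textstyle\sum_{e\in E_C}y_e(\nabla_e\phi-a_e)+\beta_C(w),
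\end{align*}
and $B=-\sum_C\beta_C(w)-\sum_{e\text{ base}}a_ey_e$. Each $\Delta_C$ is
L-convex. Because $t_e^+-t_e^-=\nabla_e\phi-a_e$ and $y$ is a circulation,
\begin{equation}\label{eq:cert}
\Delta_C\ge\ip rt\ge0\ \text{ on }\cB,\qquad \textstyle\sum_C\Delta_C=h-B,
\end{equation}
where the inner product runs over the hinges of $C$. In particular $B\le h^*$.

\subsection{Links, Probes and Prices}

Each non-root agent $C$ keeps a growing set $\cL_C$ of \emph{links}, which are
edges between distinct terminals. We call $C$ their \emph{seller} and its parent
their \emph{buyer}. For an internal agent, $E_C$ is the disjoint union of the
link sets of its children. The edges in $E_C$ have the level of $C$. All paths
of $C$ are simple paths in $(V_C,E_C)$ and may use edges in either direction.
The state has three further parts.
\begin{itemize}[leftmargin=1.5em]
\item A link $e\in\cL_C$ of level $k$ has a \emph{route} $\Pi_e$, a distribution
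on paths of $C$ from its tail to its head, stored by the seller. It has a weight
$\theta_e=\eta^2K_C$. It also has a \emph{reserve} $u_e\in[\upsilon_k,2U_0]$,
stored by the buyer, where $\upsilon_k=(\eta^2/(4nW))^k/U_0$. Base edges have
$u_e=0$.
\item Every edge $e\in E_C$ has a \emph{buffer} $z_e\in\R$, stored by $C$.
\item Let $\cR$ be the set of powers of two in $[1/U_0,\,320q(2n)^\nu U_0]$. For
each $i\in T_C$ and $\rho\in\cR$, a non-root agent $C$ stores a \emph{probe}
$\Pi_{i,\rho}$. This is a distribution on paths from $i$ to terminals, and the
empty path is allowed. The law of its endpoint is $\pi_{i,\rho}$.
\end{itemize}

Let $\Pi[e]$ be the probability that a path uses $e$. Let $\Pi\langle e\rangle$
be the probability of a forward use minus that of a backward use. \emph{Loads}
and \emph{flows} are defined from the root down. For $e\in E_C$,
\begin{equation}\label{eq:load}
\lambda_e=u_e+\sum_{i,\rho}\frac{K_C}\rho\Pi_{i,\rho}[e]
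 +\sum_{e'\in\cL_C}\lambda_{e'}\Pi_{e'}[e],\qquad
y_e=z_e+\sum_{e'\in\cL_C}y_{e'}\Pi_{e'}\langle e\rangle .
\end{equation}
\emph{Lengths} $\ell_e$ and \emph{gradients} $g_e$, together called prices, are
defined from the leaves up. For a base edge, let
\begin{equation}\label{eq:base}
\Psi_e^\pm=\frac1M\Bigl(\frac\omega{r_e^\pm}\Bigr)^{\!\alpha}
 \exp\Bigl(\frac{\lambda_e}{r_e^\pm}\Bigr),\qquad
\ell_e^\pm=\frac{\Psi_e^\pm}{r_e^\pm},\qquad
\sigma_e^\pm=\Bigl(\alpha+\frac{\lambda_e}{r_e^\pm}\Bigr)\ell_e^\pm,
\end{equation}
and put $\ell_e=\ell_e^++\ell_e^-$ and $g_e=a_e/\tau+\sigma_e^+-\sigma_e^-$. For
a path or cycle $P$, let $\ell(P)$ be the sum of its lengths and $g(P)$ the
signed sum of its gradients. For a link,
\begin{equation}\label{eq:price}
\ell_e=\theta_e/\lambda_e+\E_{P\sim\Pi_e}\ell(P),\qquad g_e=\E_{P\sim\Pi_e}g(P).
\end{equation}
The potential is
\begin{equation}\label{eq:potential}
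\Phi=\frac{h^*-B}\tau+\sum_{\text{base}}(\Psi_e^++\Psi_e^-)
+\sum_{\text{links}}\theta_e\log\frac{(2U_0)^3\lambda_e}{u_e^4}
+\sum_{\text{probes}}K_C\sum_{v\in T_C}\int_0^{\pi_{i,\rho}(v)}\!\!\log(1+ns)\,ds .
\end{equation}
All its terms are nonnegative. We have
$\partial\Psi^\pm/\partial\lambda=\ell^\pm$ and
$\partial\Psi^\pm/\partial r^\pm=-\sigma^\pm$. By induction on the level,
$\ell_e$ and $g_e$ are therefore the derivatives of $\Phi$ with respect to extra
load and extra flow on $e$.

\subsection{Local Moves}

An agent $C$ has five kinds of move. Each changes its part of the state linearly
in a parameter $s$ that runs from $0$ to $\delta$. The step $\delta=U^{-O(1)}$
is a sufficiently small power of two, and all path probabilities are multiples
of it.

\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Move & Change & Slope & Size $\mathsf S$\\
\midrule
Cycle & add $s$ to $z$ along a cycle $Z$ in $E_C$ & $g(Z)$ & $\ell(Z)$\\[2pt]
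Reserve & $u_e\pm s$ for a link $e\in E_C$ & $\pm(\ell_e-4\theta_e/u_e)$
 & $\ell_e+4\theta_e/u_e$\\[2pt]
Route & mass $s$ from $P$ to $P'$ in $\Pi_e$, $e\in\cL_C$
 & $\lambda_e(\ell(P')-\ell(P))$ & $\lambda_e(\ell(P')+\ell(P))$\\[2pt]
Probe & mass $s$ from $P$ to $P'$ in $\Pi_{i,\rho}$ & $K_C(J(P')-J(P))$
 & $K_C\bigl(1+\frac{\ell(P')+\ell(P)}\rho\bigr)$\\[3pt]
Model & $w+sv$ at a leaf, $\|v\|_\infty\le U_0$
 & $\frac{\beta_C(w+v)-\beta_C(w)}\tau-\ip\sigma v$
 & $1+\sum_{e,\pm}\ell_e^\pm|v_e^\pm|$\\
\bottomrule
\end{tabular}
\end{center}
Here $J(P)=\ell(P)/\rho+\log(1+n\pi_{i,\rho}(v))$ for a path $P$ ending at $v$.
The agent evaluates these expressions with the announced values described in the
next subsection. A move is \emph{admissible} if the resulting slope is at most
$-\eta$ times the resulting size.

The probes decide which links are created. Let $\varrho=1/(40q)$. Each probe
keeps a \emph{snapshot} of its endpoint law. The snapshot is replaced by the
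current law whenever their total variation distance exceeds $\varrho$. For each
scale $\rho$, the agent applies the following lemma to the snapshots of its
terminals. Appendix~\ref{app:links} gives the proof.

\begin{lemma}[Online Link Selection]\label{lem:links}
Suppose that points of a metric space arrive and depart, with at most $n$
present at a time. One can select pairs of present points online, using
$O(Iq\log(2I))$ pairs while there have been at most $I$ arrivals, so that the
following always holds. Any two present points within distance $3\varrho$ are
joined by a chain of at most $2q$ selected pairs of present points, and each of
these pairs has distance at most $1/2$.
\end{lemma}

When a pair is selected, the agent \emph{inserts} a link between the two
terminals, unless one exists already. A new link of level $k$ has an arbitrary
single path as its route, reserve $\upsilon_k$ and buffer $0$.

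\subsection{Communication Protocol}

No agent knows the true loads and prices. Both ends of a link store its last
announced values $\hat\lambda_e,\hat\ell_e,\hat g_e$. Let
$\tilde\lambda_e,\tilde\ell_e,\tilde g_e$ be the results of evaluating
\eqref{eq:load} and~\eqref{eq:price} with announced values on the right. The
announced prices of a base edge are obtained by evaluating~\eqref{eq:base} at
$\tilde\lambda_e$ and $z_e$ in place of $\lambda_e$ and $y_e$.

Put $\kappa_k=\eta^310^{-k}$ and $\kappa'_k=\eta^210^{k-\nu}$. A link $e$ of
level $k$ obeys two rules.
\begin{description}[font=\normalfont\itshape]
\item[Down.] If $|\tilde\lambda_e-\hat\lambda_e|+|z_e|>\kappa_k\tilde\lambda_e$,
the buyer announces $\tilde\lambda_e$ and \emph{flushes} $e$. This means that it
sends $z_e$ and resets it to $0$, and the seller adds
$z_e\Pi_e\langle\cdot\rangle$ to its own buffers.
\item[Up.] If $|\tilde\ell_e-\hat\ell_e|+|\tilde g_e-\hat g_e|>\kappa'_k\tilde\ell_e$,
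the seller announces $\tilde\ell_e$ and $\tilde g_e$.
\end{description}
Buffers are sent exactly. Other numbers are rounded, with total error at most
$1/20$ of the threshold. A new link starts with $\hat\lambda_e=\upsilon_k$ and
one Up announcement.

A \emph{refresh} applies the Down rules from top to bottom and then the Up rules
from bottom to top. Only the acting agent and the agents that receive a message
need to test their rules, because the data of the others have not changed.

A flush changes neither $\Phi$ nor the flow on any other edge. Cycle moves and
flushes keep $z$ a circulation on the union of all levels. The base flow $y$ is
what would remain after flushing every link from the top down, so it is a
circulation too.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{%
\textbf{Algorithm 1: one phase of \RT.} Before the first phase, $p_C=0$.
\begin{enumerate}[leftmargin=1.6em,itemsep=1pt,topsep=3pt]
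\item Discard all links. Set $w=\omega\one$ and $z=0$, and put every probe on
the empty path. From the leaves up, each non-root agent inserts links from $o$
to its other terminals, and then the links selected for its first snapshots.
\item Call \textsc{Settle}$(C)$ for every agent $C$.
\item Flush all links from the top down. Each leaf replaces $p_C$ by the vector
representing $\phi\mapsto\ip{p_C}\phi+\sum_{e\in E_C}y_e\nabla_e\phi$. In the
last phase, compute the output by Lemma~\ref{lem:glue} instead.
\end{enumerate}
\textsc{Settle}$(C)$: while $C$ has an admissible move, do the following. Make
one, preferring cycle moves. Renew snapshots and insert the selected links. Then
retrace the tree edges that have just carried announcements, and call
\textsc{Settle} at each recipient.

\smallskip
Every move and every insertion is followed at once by a refresh.}}
\medskip

The links from $o$ keep every graph $(V_C,E_C)$ connected. Only one agent is
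active at a time, so the protocol needs no clock. The data of an agent change
only inside one of its \textsc{Settle} loops or before a later call to one.
Hence no agent has an admissible move when Step~2 ends.

\section{Specialization: The RelayProx Algorithm}\label{sec:network}

\RP\ runs \RT\ once per coordinate on a hierarchy of clusters. Node $i$
contributes a convex function of $\phi_i-\phi_o$ and the terms $G_{jk}$ that it
hosts. Thus variable $i$ occurs only in the contributions of $i$ and its
neighbors.

\begin{proposition}[Cluster Hierarchy]\label{prop:hier}
Let $1\le\nu\le\log_2n$. Every connected graph has nested partitions
$\cP_0,\dots,\cP_\nu$, the last one trivial, with the following properties. Two
nodes in a cell of $\cP_k$ are within distance $O(n^{k/\nu}\log n)$. If each
cell is an agent placed at one of its nodes, and $K_C$ is one plus the distance
to its parent, then $W=O(\nu n^{1+1/\nu}\log n)$.
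\end{proposition}

\begin{proof}
We use the exponential shifts of~\cite{MPX,MPVX}, independently for each
$k<\nu$. Every node $v$ draws an exponential variable $X_v$ with rate
$\beta=n^{-k/\nu}$. Node $i$ chooses the center $v$ that maximizes
$X_v-\dist(i,v)$. With probability at least $3/4$, all shifts at all levels are
at most $4\beta^{-1}\log n$, and this also bounds the distance to the chosen
center.

A neighbor of $i$ chooses a center whose score at $i$ is within $2$ of the
maximum. Condition on the $(t+1)$st largest score and on which centers exceed
it. By memorylessness, more than $t$ centers are within $2$ of the maximum with
probability at most $(1-e^{-2\beta})^t$. Their expected number is thus at most
$e^{2\beta}$.

Let $\cP_k$ be the common refinement of the partitions with indices
$k,\dots,\nu-1$. Let $N_{ik}$ count the cells of $\cP_k$ that meet the closed
neighborhood of $i$. Independence gives $\E N_{ik}\le\exp(4n^{-k/\nu})$. By
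Markov's inequality, some outcome satisfies both the distance bounds and
\[
\textstyle\sum_{k<\nu}n^{k/\nu}\sum_i(N_{ik}-1)=O(\nu n).
\]
Variable $i$ is a terminal of at most $2(N_{ik}-1)$ cells of $\cP_k$. The ground
variable is a terminal of every cell, and by connectivity there are at most
$1+\sum_i(N_{ik}-1)$ cells. Multiplying by $K_C=O(n^{(k+1)/\nu}\log n)$ and
summing proves the claim.
\end{proof}

All nodes know the graph, so they can agree on such a hierarchy without
communicating. For a shared regularizer, the leaves are the cells of $\cP_0$.
For a private one, we add the individual nodes as a new bottom level, which
increases $W$ by $O(N\log n)$. With
$\nu=\Theta(\sqrt{\log n/\log\log n})$, both cases give
\begin{equation}\label{eq:W}
W\,q^{O(\nu)}=N\,n^{o(1)} .
\end{equation}
The shared case uses only that each cell of $\cP_0$ knows the terms hosted in
it. For the $\ell_1$ network lasso with short weights, this can be arranged once
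with $\tilde O(m)$ bits.

\section{Communication Analysis}

We first bound the numbers that occur and the errors of the announcements. We
then charge every announcement to a decrease of $\Phi$.
Assumption~\ref{ass:tree} is in force.

\begin{lemma}[Ranges]\label{lem:range}
There are $U_0=2^{O(b)}$ and $U=2^{O(\nu^2b)}$, depending only on the
parameters, such that $\Phi\le3Q$ implies the following.
\begin{enumerate}[label=(\alph*)]
\item Every $\Delta_C$ is $5n\Gamma_0$-Lipschitz for $\|\cdot\|_\infty$.
\item On base edges, $r_e^\pm,\ell_e^\pm\in[1/U_0,U_0]$ and
$\lambda_e/r_e^\pm=O(b)$. The total load on each level is at most $U_0$.
\item If $e$ is a link of level $k$, every path of its seller has length at most
$\theta_e/(2\upsilon_k)$. Moreover, $\lambda_e,u_e,\ell_e\in[1/U,U]$ and
$|g_e|\le U$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $h^*-B\le3\Gamma$, and $h-h^*\le\Gamma_0$ on $\cB$. By~\eqref{eq:cert},
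$0\le\ip rt\le\Delta_C\le4\Gamma_0$ on $\cB$. Evaluate this at $0$ and at the
coordinate vectors. The coefficients of the linear part of $\Delta_C-h_C$ are
then at most $4\Gamma_0+\Lambda$ in absolute value, which gives~(a). Every hinge
is at least $\gamma$ at some coordinate vector, so also
$r_e^\pm\le4\Gamma_0/\gamma$.

Next, $\Psi_e^\pm\le3Q$ gives $r_e^\pm\ge\omega(3QM)^{-1/\alpha}$ and
$\lambda_e/r_e^\pm=O(b)$. Routes are nonempty, so the total load of a level is
at most that of the level below. This proves~(b).

For~(c), we show by induction that lengths at level $k$ are at most
$2W/\upsilon_k$. This holds for $k=0$. A path at level $k-1$ then has length at
most $2nW/\upsilon_{k-1}\le\theta_e/(2\upsilon_k)$, and
$\theta_e/\lambda_e\le W/\upsilon_k$. The remaining bounds follow directly
from~(b) and~\eqref{eq:price}.
\end{proof}

The bound $U_0$ depends polynomially on $c_1$ and not on $c_2$. Since
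$|\cR|=O(\nu b+\log c_1)$, we can choose $c_1$ so that
\begin{equation}\label{eq:Q}
W|\cR|q\le\alpha Q/2 .
\end{equation}
We also take $U$ larger than $M$, $Q/\eta$, $n^\nu$ and every scale in $\cR$.

\begin{lemma}[Accuracy of Announcements]\label{lem:acc}
Let $\Phi\le3Q$, and let $e$ be a link of level $k$. At the points of a refresh
where its Down and Up rules apply, respectively,
\begin{equation}\label{eq:fresh}
|\tilde\lambda_e-\lambda_e|+|y_e-z_e|\le\kappa_k\lambda_e/5,\qquad
|\tilde\ell_e-\ell_e|+|\tilde g_e-g_e|\le\kappa'_k\ell_e/5 .
\end{equation}
After the refresh,
\begin{equation}\label{eq:stale}
|\hat\lambda_e-\lambda_e|+|y_e|\le2\kappa_k\lambda_e,\qquad
|\hat\ell_e-\ell_e|+|\hat g_e-g_e|\le2\kappa'_k\ell_e,
\end{equation}
and every hinge has
$|\hat\ell^\pm-\ell^\pm|+|\hat\sigma^\pm-\sigma^\pm|\le\kappa'_0\ell^\pm$.
\end{lemma}

\begin{proof}
Each rule turns its half of~\eqref{eq:fresh} into the corresponding half
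of~\eqref{eq:stale}. Since $\sum_{e'}\lambda_{e'}\Pi_{e'}[e]\le\lambda_e$, the
first half of~\eqref{eq:stale} at level $k+1$ gives the first half
of~\eqref{eq:fresh} at level $k$. This induction starts at the root, which has
exact values, and reaches the base edges.

Differentiating~\eqref{eq:base} and using $\lambda/r^\pm=O(b)$ gives
\begin{equation}\label{eq:sens}
\lambda\,(|d\ell^\pm|+|d\sigma^\pm|)\le O(b^3)\,\ell^\pm\,(|d\lambda|+|dr^\pm|).
\end{equation}
The error at a hinge is thus $O(b^3\kappa_0)\ell^\pm\le\kappa'_0\ell^\pm$.
Finally, $\theta_e/\hat\lambda_e$ has relative error at most
$3\kappa_k\le\kappa'_0$. By~\eqref{eq:price}, the second half
of~\eqref{eq:stale} at level $k-1$ then gives the second half
of~\eqref{eq:fresh} at level $k$.
\end{proof}

Estimated slopes and sizes therefore have error $O(\eta^2)\mathsf S$. In
particular,
\begin{equation}\label{eq:quiet}
\text{a move that is not admissible has true slope at least }-2\eta\mathsf S .
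\end{equation}
If $C$ has no admissible cycle move, the arc weights $\pm g_e+2\eta\ell_e$ have
no negative cycle. Shortest-path distances then give $\psi_C\in\R^{V_C}$ with
\begin{equation}\label{eq:psi}
|\nabla_e\psi_C-g_e|\le2\eta\ell_e\qquad(e\in E_C).
\end{equation}

Call $\int\mathsf S\,ds$ the \emph{work} of a move. Define the \emph{drift} of a
link by
\[
\mathsf D_e=\int\frac{|d\lambda_e|+|dy_e|}{\lambda_e}
 +\frac{|d\ell_e|+|dg_e|}{\ell_e},
\]
integrated over moves and insertions but not over flushes. We view an insertion
as first raising the load on its path continuously from $0$ to $\upsilon_k$ and
then creating the link. Its size is the length of that path, so its work is at
most $\theta_e$ by Lemma~\ref{lem:range}(c).

\begin{lemma}[Descent Pays for Drift]\label{lem:drift}
While $\Phi\le3Q$, an executed move decreases $\Phi$ by at least $\eta/2$ times
its work. A move or an insertion increases $\sum_e\theta_e\mathsf D_e$ by at
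most $O(\nu^2b^3)$ times its work.
\end{lemma}

\begin{proof}
\emph{Step 1: Descent.} For cycle, reserve and probe moves, the slope is
$d\Phi/ds$. For a model move, convexity gives
$\beta_C(w+sv)-\beta_C(w)\le s(\beta_C(w+v)-\beta_C(w))$, so the integral of the
slope bounds the change of $\Phi$. For a route move, $d\Phi/ds$ has the extra
term $y_e(g(P')-g(P))$. Cycle moves have priority, so~\eqref{eq:psi} gives
\begin{equation}\label{eq:gP}
|g(P')-g(P)|\le2\eta(\ell(P)+\ell(P')).
\end{equation}
By~\eqref{eq:stale}, the extra term is at most $\eta^2\mathsf S$. Sizes are at
least $U^{-2}$, and loads, flows and prices change at rate $U^{O(1)}$. For a
small enough $\delta=U^{-O(1)}$, all these estimates persist along the move up
to constant factors. The first claim follows.

\emph{Step 2: Drift.} Write a dot for $d/ds$. Summing over the edges of level
$k$, put
\[
X_k=\sum\ell_e(|\dot\lambda_e|+|\dot y_e|),\qquad
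Y_k=\sum\lambda_e(|\dot\ell_e|+|\dot g_e|).
\]
Let the acting agent have level $j$. Then $X_k=0$ for $k>j$, and inspection of
the moves gives $X_j\le2\mathsf S$. Since
$\sum_e\Pi_{e'}[e]\ell_e\le\ell_{e'}$, equation~\eqref{eq:load} gives
$X_{k-1}\le X_k$ for $k\le j$. By~\eqref{eq:sens}, $Y_0=O(b^3)\mathsf S$.

Now differentiate~\eqref{eq:price} at level $k$. Price changes below contribute
at most $Y_{k-1}$, because $\sum_{e'}\lambda_{e'}\Pi_{e'}[e]\le\lambda_e$. The
terms $\theta_e/\lambda_e$ contribute at most $X_k$. A changing route
contributes at most $2\mathsf S$, by~\eqref{eq:gP}. Thus
$Y_k\le Y_{k-1}+4\mathsf S$. Every link has $\theta_e\le\lambda_e\ell_e$, so
$\sum_e\theta_e\dot{\mathsf D}_e\le\sum_k(X_k+Y_k)=O(\nu^2b^3)\mathsf S$.
\end{proof}

\begin{theorem}[Cost of a Phase]\label{thm:cost}
Suppose that a phase starts with $h^*-B\le\Gamma$. Then $\Phi\le3Q$ and
$\Theta:=\sum_{\mathrm{links}}\theta_e\le\sqrt\eta\,Q$ throughout. The phase
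terminates, and its communication cost is $W(q^\nu b)^{O(1)}$.
\end{theorem}

\begin{proof}
\emph{Step 1: The links remain few.} Before any insertion,
$\Phi\le Q+1+W|\cR|q\le2Q$. An insertion raises $\Phi$ by $O(\theta_e\log U)$.
As long as $\Theta\le\sqrt\eta\,Q$, insertions therefore add at most $Q/2$. By
continuity and Lemma~\ref{lem:drift}, $\Phi$ stays below $3Q$, the residuals
stay positive, and the total work of all moves is at most $6Q/\eta$.

Renewing a snapshot at $C$ requires probe moves of work at least $K_C\varrho$.
The number of snapshots, each weighted by $K_C$, is thus at most
$W|\cR|+6Q/(\eta\varrho)=O(qQ/\eta)$. By Lemma~\ref{lem:links}, all links
requested so far, including the next one, have total weight
\[
\eta^2\cdot O(q\log U)\cdot O(qQ/\eta)=O(\eta q^2\log U)\,Q<\sqrt\eta\,Q .
\]
So the bound on $\Theta$ never fails. Each move has work at least $\delta/U^2$,
so the phase terminates.

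\emph{Step 2: Announcements require drift.} Fix a link of level $k$ and consider
$|\hat\lambda_e-\lambda_e|+|y_e|$. By~\eqref{eq:fresh}, this quantity is at most
$\kappa_k\lambda_e/3$ just after a Down announcement. It is at least
$3\kappa_k\lambda_e/4$ just before the next one. Only moves and insertions
change it in between, so $\mathsf D_e$ grows by at least $\kappa_k/3$. The same
argument applies to Up announcements with $\kappa'_k$. The link therefore
carries $O(1+\mathsf D_e/\kappa_\nu)$ messages, and each has price
$K_C=\theta_e/\eta^2$ per bit. By Lemma~\ref{lem:drift}, the weighted number of
messages is
\[
O(\eta^{-2})\bigl(\Theta+\kappa_\nu^{-1}\nu^2b^3(6Q/\eta+\Theta)\bigr)
 =W(q^\nu b)^{O(1)} .
\]
Retracing adds a constant number of control messages per announcement. Starting
and ending the phase add $O(W)$ weighted messages. A buffer of a link is a
multiple of $\delta^{\nu}$ of magnitude $O(U)$, so every message has
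$O(\nu\log U)$ bits.
\end{proof}

\section{Convergence Theory}

We now show that a state with no admissible move certifies a small optimality
gap. In Sections~\ref{sec:core} and~\ref{sec:treeconv}, we consider the end of
Step~2 of a phase that started with $h^*-B\le\Gamma$. Let $\dist_C$ denote
distance in $(V_C,E_C)$ for the lengths $\ell$.

\subsection{Core Technical Lemmas}\label{sec:core}

\begin{lemma}[Links Preserve Distances]\label{lem:span}
Any two terminals $i,j$ of a non-root agent $C$ are joined by a path in $\cL_C$
of length at most $2560q^3\dist_C(i,j)$. Moreover, the sum of
$r^\pm_e\sigma^\pm_e$ over all hinges is at most $4\alpha Q$.
\end{lemma}

\begin{proof}
\emph{Step 1: Links are short.} Let $e\in\cL_C$ have level $k$ and join $i$ to
$j$. Its reserve can be raised because $u_e\le U_0$, so~\eqref{eq:quiet} gives
$u_e\ell_e\ge3\theta_e$. By Lemma~\ref{lem:range}(c), this forces
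$u_e>2\upsilon_k$. The reserve can thus be lowered too, and
$u_e\ell_e\le5\theta_e$. The lower bound gives $\theta_e/\lambda_e\le\ell_e/3$.
Applying~\eqref{eq:quiet} to route moves shows that every path in $\Pi_e$ has
length at most $(1+5\eta)\dist_C(i,j)$. Hence
\begin{equation}\label{eq:short}
\ell_e\le2\dist_C(i,j).
\end{equation}
By induction on the level, distances between distinct terminals lie in
$[1/U_0,(2n)^\nu U_0]$.

\emph{Step 2: Probes are in equilibrium.} Fix $\rho$ and drop it from the
notation. Comparing with the empty path in~\eqref{eq:quiet} shows that every
path used by a probe has length at most $q\rho$. Put
\[
J_i(v)=\dist_C(i,v)/\rho+\log(1+n\pi_i(v)),\qquad J_i^*=\min_{v\in T_C}J_i(v)\le q.
\]
Comparing with a shortest path to a minimizer gives $J_i(v)\le J_i^*+6\eta q$
whenever $\pi_i(v)>0$.

\emph{Step 3: Nearby terminals have similar probes.} Given $i\ne j$, choose
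$\rho\in\cR$ with $160q\le\rho/\dist_C(i,j)\le320q$. By symmetry assume
$J_i^*\le J_j^*$. If $\pi_i(v)>0$, then $J_i(v)\le J_j(v)+6\eta q$, so
\[
\log(1+n\pi_i(v))-\log(1+n\pi_j(v))\le\dist_C(i,j)/\rho+6\eta q\le\varrho/2 .
\]
Thus $\pi_i(v)-\pi_j(v)\le(\varrho/2)(\pi_i(v)+1/n)$. Summing over $v$ shows
that the two laws are within total variation distance $\varrho$, and their
snapshots are within $3\varrho$.

Lemma~\ref{lem:links} gives a chain of at most $2q$ links from $i$ to $j$. The
current laws at the ends of each of these links are within distance
$1/2+2\varrho<1$, so their supports meet. By Step~2, the two ends are within
distance $2q\rho$. By~\eqref{eq:short}, the chain has length at most
$8q^2\rho\le2560q^3\dist_C(i,j)$.

\emph{Step 4: Total weight.} Multiply~\eqref{eq:load} by $\ell_e$ and sum over
all edges of all agents. The terms $\lambda_{e'}\ell_{e'}$ of the links appear
on the left and bound the route terms on the right. By Steps~1 and~2,
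\[
\textstyle\sum_{e\text{ base}}\lambda_e\ell_e\le5\Theta+W|\cR|q\le\alpha Q .
\]
Finally, $r^\pm\sigma^\pm=\alpha\Psi^\pm+\lambda\ell^\pm$ and
$\sum\Psi^\pm\le3Q$.
\end{proof}

\begin{lemma}[Gluing Local Solutions]\label{lem:glue}
At cost $O(W\log U)$, the agents can compute a vector $\phi$, each leaf learning
its own coordinates, such that $|\nabla_e\phi-\tau g_e|\le\bar\eta\tau\ell_e$ on
every base edge. Here $\bar\eta=4\eta(15360q^3)^\nu$.
\end{lemma}

\begin{proof}
Call $\psi\in\R^{V_C}$ \emph{$\vartheta$-tight} if
$|\nabla_e\psi-g_e|\le\vartheta\ell_e$ on $E_C$. Suppose that $\vartheta\ge\eta$
and that a $\vartheta$-tight vector with prescribed terminal values exists. By
Lemma~\ref{lem:acc}, the agent can find a $2\vartheta$-tight one from the
announced prices, with its new entries rounded to $O(\log U)$ bits.

By~\eqref{eq:psi}, the root finds a $4\eta$-tight vector with $\psi_o=0$.
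Suppose that the parent of $C$ has a $\vartheta$-tight vector $\psi$, where
$\vartheta\ge2\eta$, and sends its values on $T_C$ to $C$. Averaging
\eqref{eq:psi} over a route gives $|\nabla_e\psi_C-g_e|\le2\eta\ell_e$ for
$e\in\cL_C$. Hence $\psi-\psi_C$ changes by at most $2\vartheta\ell_e$ along
each such link. By Lemma~\ref{lem:span}, it is $5120q^3\vartheta$-Lipschitz on
$T_C$ for $\dist_C$.

Extend this difference to $V_C$ with the same Lipschitz constant and add
$\psi_C$. The result is $7680q^3\vartheta$-tight, so $C$ finds a
$15360q^3\vartheta$-tight extension. The variables in $V_C\setminus T_C$ occur
only in the subtree of $C$, so no variable is assigned twice. Take
$\phi=\tau\psi$.
\end{proof}

It remains to pass from the hinges to the functions $h_C$. The next lemma is the
only place where submodularity is used. It says that an L-convex function which
tolerates a random perturbation also tolerates any fixed perturbation with
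somewhat smaller pairwise differences. Appendix~\ref{app:compare} gives the
proof.

\begin{lemma}[Comparison]\label{lem:compare}
There is $A=(q\log(1/\gamma))^{O(1)}$ with the following property. Let $\Delta$
be an L-convex function of at most $n$ variables that is nonnegative on $\cB$
and $\Lambda'$-Lipschitz for $\|\cdot\|_\infty$. Let $\varphi$ be a bounded
random point of $\cB$ with mean $\bar\varphi$, and put
$\dev(i,j)=\E|(\varphi_i-\varphi_j)-(\bar\varphi_i-\bar\varphi_j)|$. If
$|\xi_i-\xi_j|\le(\dev(i,j)+\gamma)/A$ for all $i,j$, then
\[
\Delta(\bar\varphi+\xi)\le2\,\E\Delta(\varphi)+3\Lambda'\gamma .
\]
\end{lemma}

\subsection{Convergence on a Tree}\label{sec:treeconv}

\begin{theorem}[Minimization on a Tree]\label{thm:tree}
Under Assumption~\ref{ass:tree}, \RT\ returns $\phi$ with
$h(\phi)\le h^*+\varepsilon$ at total cost $W(q^\nu b)^{O(1)}$.
\end{theorem}

\begin{proof}
We first show that the vector $\phi$ of Lemma~\ref{lem:glue} satisfies
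$h(\phi)-B\le\Gamma/4$.

\emph{Step 1: A random certificate at each leaf.} Fix a leaf $C$, and put
$\Delta'=\Delta_C-\ip rt$, which is nonnegative on $\cB$. Then
\[
\beta_C(w+v)-\beta_C(w)=\max_{\varphi\in\cB}\{\ip v{t(\varphi)}-\Delta'(\varphi)\}.
\]
We may take $\varphi_o=0$, which makes the domain compact. Apply
\eqref{eq:quiet} to model moves, and then the minimax theorem to $v$ and the law
of $\varphi$. This gives one random $\varphi\in\cB$ such that
\[
\ip v{\E t(\varphi)/\tau-\sigma}+2\eta\textstyle\sum\ell_e^\pm|v_e^\pm|
\ \ge\ \E\Delta'(\varphi)/\tau-2\eta\qquad\text{whenever }\|v\|_\infty\le U_0 .
\]
Take $v=0$. Then take $v$ with a single nonzero entry, of either sign and of
magnitude $1/\ell_e^\pm$. We obtain
\begin{equation}\label{eq:kkt}
\E\Delta'(\varphi)\le2\eta\tau,\qquad
|\E t_e^\pm(\varphi)-\tau\sigma_e^\pm|\le4\eta\tau\ell_e^\pm .
\end{equation}
Since $\sigma_e^\pm\ge\alpha\ell_e^\pm$, it follows that
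\[
\E\Delta_C(\varphi)\le2\tau(\eta+\ip r\sigma),\qquad
\E|\nabla_e\varphi-a_e|\ge\alpha\tau\ell_e/2 .
\]

\emph{Step 2: Comparison with the glued vector.} Subtracting the two hinge
estimates in~\eqref{eq:kkt} gives
$|\nabla_e\bar\varphi-\tau g_e|\le4\eta\tau\ell_e$. Thus
$\xi=\phi-\bar\varphi$ satisfies
\[
|\nabla_e\xi|\le2\bar\eta\tau\ell_e\le(4\bar\eta/\alpha)\,\E|\nabla_e\varphi-a_e| .
\]
For each pair $i,j$, choose the base edge whose $a_e$ is within $\gamma$ of
$\nabla_e\bar\varphi$. The expectation is then at most $\dev(i,j)+\gamma$. For
large $c_2$ we have $4\bar\eta/\alpha\le1/A$, so Lemma~\ref{lem:compare}
applies. Sum over the at most $W$ leaves, using~\eqref{eq:cert} and
Lemmas~\ref{lem:range}(a) and~\ref{lem:span}:
\[
h(\phi)-B\le4\tau(\eta W+4\alpha Q)+15nW\Gamma_0\gamma
\le20\alpha\Gamma+\varepsilon/20\le\Gamma/4 .
\]

\emph{Step 3: Chaining the phases.} Hinges are at most $2$ on $\cB$, so the
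first phase starts with $h^*-B\le W\Lambda+2\omega M\le\Gamma_0$. Since
$\Delta_C\ge0$ on $\cB$, updating $p_C$ and resetting $w$ and $y$ lowers $B$ by
at most $2\omega M=\varepsilon/4$. The next phase therefore starts with
$h^*-B\le\Gamma/2$, as required. In the last phase,
$h(\phi)-h^*\le h(\phi)-B\le\varepsilon$. There are $O(b)$ phases, and
Theorem~\ref{thm:cost} bounds the cost of each.
\end{proof}

\subsection{Convergence on a Network}\label{sec:main}

In the following results, the protocols are deterministic and node $i$ outputs
$x_i$.

\begin{theorem}[Scalar Problems and the Proximal Map]\label{thm:prox}
Let Assumption~\ref{ass:net} hold.
\begin{enumerate}[label=(\alph*)]
\item Let $d=1$, let each $f_i$ be convex and $c$-Lipschitz, and let $H$ have a
minimizer in $[-R,R]^n$. With a private regularizer, a point with
$H(x)-H^*\le\varepsilon$ can be computed with $\tilde O(Nn^{o(1)})$ bits.
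\item Let node $i$ hold $v_i\in[-R,R]^d$, and let $L>0$. With a private or a
shared regularizer, a point with $\|x-\prox_{G/L}(v)\|\le\varepsilon$ can be
computed with $\tilde O(dNn^{o(1)})$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
For~(a), substitute $x_i=2R(\phi_i-\phi_o)$ and subtract constants. The
contributions of Section~\ref{sec:network} then satisfy
Assumption~\ref{ass:tree}, with $n+1$ variables and $\Lambda$ polynomial in
$n,m,c,R$. Send every message along a shortest path, with an $O(\log n)$-bit
address. Theorem~\ref{thm:tree} and~\eqref{eq:W} give the bound.

For~(b), assume $\varepsilon\le1$ and treat the $d$ coordinates separately.
First round $v$ to within distance $\varepsilon/2$, which moves the proximal
point by no more than that. In the shared case, each node sends its rounded
value to its leaf, at total cost $\tilde O(n)$ per coordinate.

Every entry of the proximal point is within $mc/L$ of the corresponding entry of
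$v$. Extend each scalar term $\frac L2(x_i-v_i)^2$ linearly beyond
$|x_i-v_i|=mc/L+1$. The new objective is Lipschitz, has the same minimizer, and
is $L$-strongly convex on the unit ball around it. Solving it as in~(a) to
accuracy $L\varepsilon^2/(8d)$ gives distance at most $\varepsilon/(2\sqrt d)$
in each coordinate.
\end{proof}

\begin{theorem}[Total Communication]\label{thm:main}
Let Assumption~\ref{ass:net} hold. Let each $f_i$ be convex and $L$-smooth, and
let $H$ have a minimizer of norm at most $R$. A point with
$H(x)-H^*\le\varepsilon$ can be computed with
\[
\tilde O\bigl(d\,N\,n^{o(1)}\sqrt{L/\mu}\bigr)\ \text{ bits}
\]
if each $f_i$ is $\mu$-strongly convex. Without strong convexity, the same bound
holds with $1+LR^2/\varepsilon$ in place of $L/\mu$.
\end{theorem}

\begin{proof}
Run the accelerated proximal gradient method from $0$. Its gradient and
extrapolation steps are local. If every proximal subproblem is solved to
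objective accuracy $\varepsilon'$, then \cite[Proposition~4]{SLB} gives
\[
H(x^{(T)})-H^*=O\bigl((1-\sqrt{\mu/L})^T(H(0)-H^*)+T^2(L/\mu)\varepsilon'\bigr).
\]
Since $G$ is $mc$-Lipschitz, $H(0)-H^*\le LR^2/2+2mcR$. So
$T=\tilde O(\sqrt{L/\mu})$ iterations and an inverse-polynomial $\varepsilon'$
suffice. By the same estimate and strong convexity, the iterates and their
gradients stay polynomially bounded. Theorem~\ref{thm:prox}(b) therefore
implements each step with $\tilde O(dNn^{o(1)})$ bits. In the convex case, first
add $\varepsilon\|x_i\|^2/(2R^2)$ to each loss and solve to accuracy
$\varepsilon/2$.
\end{proof}

\begin{corollary}[Exact Flow Values]\label{cor:flow}
Let a connected network with $m$ edges be known to its nodes. Let its arcs and
nodes carry integer capacities, costs and demands of magnitude $n^{O(1)}$, each
known only locally. The maximum $s$--$t$ flow value, and the optimal value of a
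feasible minimum-cost flow problem, can be computed exactly with $m^{1+o(1)}$
bits.
\end{corollary}

\begin{proof}
Write $u_{ij}$, $c_{ij}$ and $d_i$ for the data. By linear programming duality,
the two values are
\[
\min_x\Bigl\{\sum u_{ij}(x_i-x_j)_++Z|x_s-1|+Z|x_t|\Bigr\}\quad\text{and}\quad
-\min_x\Bigl\{\sum u_{ij}(x_j-x_i-c_{ij})_+-\sum d_ix_i\Bigr\},
\]
where $Z=n^{O(1)}$ exceeds the total capacity. The first problem has a minimizer
in $[0,1]^n$. The second has a polynomially bounded one, given by shortest-path
distances in an optimal residual graph. Apply Theorem~\ref{thm:prox}(a) with
$\varepsilon=1/4$, sum the objective along a spanning tree, and round.
\end{proof}

\subsection{A Lower Bound on Every Network}

For bounded $L/\mu$, Theorem~\ref{thm:main} is optimal up to $n^{o(1)}$ and
logarithmic factors. This holds on every network in the shared case, and on
every sparse network in the private pairwise case. The reason is elementary.

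\begin{proposition}[Linear Lower Bound]\label{prop:lower}
Fix any connected network with $n\ge2$. Consider protocols in which nodes learn
only from the contents and senders of messages. Solving the shared $\ell_1$
network lasso with $L=\mu=1$ to accuracy $1/(9n^2)$, with probability $2/3$,
requires $\Omega(dn/\log n)$ bits.
\end{proposition}

\begin{proof}
Let $f_i=\frac12\|x_i-a_i\|^2$ with independent uniform $a_i\in\{0,1\}^d$, and
let all edge weights equal $n$. A spanning tree routes the differences
$a_i-\bar a$ with flows at most $n$ in each coordinate, so the solution is
$x_i=\bar a$ for all $i$. The stated accuracy reveals $\sum_ja_j$ to every node.
Given $a_i$, no value of this sum has probability above $2^{-d}$.

A node that receives at most $k$ bits has at most $(8n)^k$ possible histories.
Take the largest $k$ with $(8n)^k\le2^{d-1}$. Each node must then receive at
least $k+1=\Omega(d/\log n)$ bits with probability at least $1/6$.
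\end{proof}

\section{Conclusion and Future Work}

For fused and submodular regularizers, the proximal map of the sum costs, up to
$n^{o(1)}$ and logarithmic factors, no more than one exchange along every edge.
When the regularizer is shared, it costs no more than one message per node, up
to the same factors. Neither bound depends on the topology.

Our results concern communication only. The protocol is sequential, it may load
edges unevenly, and we have not bounded its local running time. Its constants
are large, and we report no experiments. Three questions remain. The first is
whether a practical method attains a similar total. The second is whether the
factor $n^{o(1)}$, which comes from losing $O(\log^3n)$ per level in
Lemma~\ref{lem:glue}, can be made polylogarithmic. The third is whether the
Euclidean network lasso with $d\ge2$ admits any almost-linear bound at high
accuracy.

\appendix
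\section{Proof of Lemma~\ref{lem:links}}\label{app:links}

We combine ball growing~\cite{AP} with the logarithmic method~\cite{BS}.

Any set of at most $n$ points can be split into groups of radius at most
$6\varrho q$, with at most $q$ colors, so that distinct groups of one color are
more than $6\varrho$ apart. To build one color, pick an available point. Grow a
ball of available points around it in steps of $6\varrho$, until the next step
would fail to double its size. Make the ball a group, postpone the surrounding
shell to the next color, and repeat. Each color takes at least half of the
remaining points.

The \emph{region} of a group is its closed $3\varrho$-neighborhood. A point lies
in at most $q$ regions, and a region has diameter at most $18\varrho q<1/2$.

Number the arrivals $1,2,\dots$. When a dyadic interval of arrival numbers is
completed, split its points that are still present as above. Each group founds a
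\emph{club}. When point $t$ arrives, write $[1,t-1]$ as a union of $O(\log(2t))$
dyadic intervals. The point joins every club of these intervals whose region
contains it. A departing point leaves all its clubs.

Each point belongs to $O(q\log(2I))$ clubs over its lifetime. Two present points
within distance $3\varrho$ share a club, because the later one joined a club
founded by the earlier one. Arrange every club as a binary tree filled level by
level. A new member becomes the last leaf, and a departing member is replaced by
the last leaf. Select every pair that becomes adjacent. This selects at most
three pairs per change of membership, and each tree has diameter at most $2q$.
\qed

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

We first treat even functions and deterministic perturbations.

\begin{lemma}[Multivariate Contraction]\label{lem:contract}
Let $F$ be an even L-convex function of at most $n$ variables with $F(0)=0$. Let
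$Y^1,\dots,Y^k\in\cB$, and suppose that $|\xi_i-\xi_j|\le\max_l|Y^l_i-Y^l_j|$
for all $i,j$. Then there is $\xi'$ with $\|\xi'-\xi\|_\infty\le\gamma$ and
\[
F(\xi'/A_0)\le\tfrac1k\textstyle\sum_lF(Y^l),
\]
where $1\le A_0=O(k^3q\log(1/\gamma))$ depends only on $k$, $q$ and $\gamma$.
\end{lemma}

\begin{proof}
Convexity and evenness give $F\ge0$. Hence $F(u\vee v)$ and $F(u\wedge v)$ are
both at most $F(u)+F(v)$. Put $\Sigma=\sum_lF(Y^l)$, and regard variable $i$ as
the point $Y_i=(Y^1_i,\dots,Y^k_i)\in\R^k$.

\emph{Step 1: Scalar contractions.} We claim that $F(\chi\circ z)\le F(z)$ for
every $1$-Lipschitz $\chi:\R\to\R$. This is the normal contraction
property~\cite{BH}, and we include a short proof. Up to constants,
$z=\sum_j\bar a_j\one_{U_j}$ with nested sets $U_j$ and $\bar a_j>0$, and
$\chi\circ z=\sum_ja_j\one_{U_j}$ with $|a_j|\le\bar a_j$. Let
$\tilde F(a)=F(\sum_ja_j\one_{U_j})$.

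For $U_j\supset U_{j'}$, raising $a_j$ has the same effect as lowering the
coordinates outside $U_j$, and these coordinates are disjoint from $U_{j'}$.
Submodularity of $F$ thus makes all mixed differences of $\tilde F$ nonnegative,
so $\tilde F$ is supermodular. At a vertex $a$ of the box $|a|\le\bar a$ this
gives $\tilde F(a)+\tilde F(-a)\le\tilde F(\bar a)+\tilde F(-\bar a)$. Evenness
and convexity prove the claim.

\emph{Step 2: Tents on a grid.} Tile $\R^k$ by a grid of cubes of side $2s$. Let
$\mathsf t^l_i$ be the distance from $Y^l_i$ to the nearest wall in direction
$l$, and put $\mathsf t=\min_l\mathsf t^l$. For a union $X$ of cubes, define
$e(X)=F(\mathsf t\one_X)$, where $\one_X(i)$ indicates $Y_i\in X$. The set
function $e$ is nonnegative and submodular.

In each direction $l$, give the occupied slabs distinct $q$-bit labels. Let $S$
be the union of the slabs with a $1$ in a given position. The vectors
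$\mathsf t^l$, $\mathsf t^l\one_S$ and $\mathsf t^l\one_{S^c}$ are
$1$-Lipschitz functions of $Y^l$. Taking minima and using Step~1, we find that
$e(S)$, $e(S^c)$ and $e(\R^k)$ are at most $\Sigma$. The $kq$ sets $S$ separate
all occupied cubes.

We now follow Razborov~\cite{Razborov}. For a partition, let $\bar e$ be the
mean of $e$ over a uniformly random union of its parts. If $X$ and $X'$ are
independent such unions, then
\[
X''=(X\cap S)\cup(X'\cap S^c)=(X\cup S^c)\cap(X'\cup S)
\]
is a uniformly random union for the partition refined by $S$. The two
expressions give
\[
2e(X'')\le e(X\cap S)+e(X'\cup S)+e(X'\cap S^c)+e(X\cup S^c).
\]
Since $X$ and $X'$ have the same law, submodularity bounds the mean of the right
side by $2\bar e+e(S)+e(S^c)$. So each refinement adds at most $\Sigma$ to
$\bar e$, and at the end $\bar e\le(kq+1)\Sigma$.

As in~\cite{FMV}, this mean controls every fixed union $X_0$. For uniform $X$,
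the set $X_0\cap X=X\cap(X\triangle X_0^c)$ is an intersection of two uniform
sets, and so is $X_0\cap X^c$. Hence $e(X_0)\le4\bar e\le8kq\Sigma$. By
convexity and evenness,
\begin{equation}\label{eq:tent}
F(\mathsf t\chi/2)\le8kq\Sigma\qquad
\text{whenever $\chi$ is constant on each cube and }|\chi|\le1 .
\end{equation}

\emph{Step 3: Summing over scales.} Let $P_s$ be convolution with the
probability density on $\R^k$ proportional to $(s-\|\cdot\|_\infty)_+$. For a
continuous $\chi:\R^k\to\R$, give each cube the value of $\chi$ at its center.
Over a uniformly random shift of the grid, the mean of $\mathsf t\chi$ is
$\frac s{k+1}(P_s\chi)\circ Y$. By~\eqref{eq:tent} and Jensen's inequality,
\begin{equation}\label{eq:scale}
F\Bigl(\frac{(P_s\chi)\circ Y}{4(k+1)}\Bigr)\le8kq\Sigma\qquad
\text{whenever }|\chi|\le2s .
\end{equation}
By Lipschitz extension and truncation, $\xi$ equals a constant plus
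$\Xi\circ Y$, where $\Xi$ is $1$-Lipschitz for $\|\cdot\|_\infty$ and
$|\Xi|\le1$. Then $|\Xi-P_s\Xi|\le s$. Convolutions commute, so
\[
P_s\Xi-P_{2s}\Xi=P_s(\Xi-P_{2s}\Xi)-P_{2s}(\Xi-P_s\Xi).
\]
Let $J=\lceil\log_2(1/\gamma)\rceil$. Telescoping from $P_1\Xi$ writes
$P_{2^{-J}}\Xi$ as a sum of $2J+1$ terms, each covered by~\eqref{eq:scale}. Let
$\xi'$ be $(P_{2^{-J}}\Xi)\circ Y$ plus the constant above. Convexity and
$F(0)=0$ give the claim with $A_0=4(k+1)(2J+1)\cdot8k^2q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
\emph{Step 1: A few samples detect every pair.} Put $\Upsilon=\log(4/\gamma)$.
Fix a pair with $D=\dev(i,j)\ge\gamma$, and let $X$ be the difference of two
independent copies of $\varphi_i-\varphi_j$. Then $X$ is symmetric, $|X|\le2$
and $\E|X|\ge D$. Since $\int_{D/2}^2\Pr(|X|\ge x)\,dx\ge D/2$, some $x\le2$ has
$xp\ge D/(2\Upsilon)$, where $p=\Pr(|X|\ge x)$.

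Take a power of two $t\in[1/p,2/p)$, so that $t\le8\Upsilon/\gamma$. Among $t$
independent copies of $X$, one has magnitude at least $x$ with probability at
least $1-1/e$. Given the magnitudes, its sign is independent of the other terms.
So with probability at least $1/4$, the average of the copies has magnitude at
least $x/t\ge D/(4\Upsilon)$.

For each power of two $t\le8\Upsilon/\gamma$, draw $5q$ pairs $(u^l,v^l)$ of
independent averages of $t$ copies of $\varphi$. There are $k=O(q\Upsilon)$
pairs in all. Put
\[
\zeta=\frac1{2k}\sum_l(u^l+v^l),\qquad Y^l=\frac{u^l-v^l}{2k},\qquad
\mathsf d(i,j)=\max_l|Y^l_i-Y^l_j| .
\]
By a union bound, there is an event $\Omega$ of probability at least $1/2$ on
which $\dev(i,j)\le\gamma+8k\Upsilon\,\mathsf d(i,j)$ for all pairs. The points
$\zeta$ and $\zeta\pm Y^l$ are fixed convex combinations of copies of $\varphi$.
They lie in $\cB$, and $\E\Delta(\zeta\pm Y^l)\le\E\Delta(\varphi)$.

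\emph{Step 2: Symmetrization.} Let $A=16k\Upsilon A_0$ and
$\xi^\circ=\xi\one_\Omega/\Pr(\Omega)$. For every outcome,
$A_0|\xi^\circ_i-\xi^\circ_j|\le\gamma+\mathsf d(i,j)$. The vector
$\xi^1_i=\min_j\{A_0\xi^\circ_j+\mathsf d(i,j)\}$ is therefore within $\gamma$
of $A_0\xi^\circ$, and it is $1$-Lipschitz for $\mathsf d$.

The function $F(z)=\Delta(\zeta+z)+\Delta(\zeta-z)-2\Delta(\zeta)$ is even,
L-convex and $2\Lambda'$-Lipschitz. Applying Lemma~\ref{lem:contract} to $\xi^1$
and cancelling $2\Delta(\zeta)$ gives
\[
\Delta(\zeta+\xi^1/A_0)+\Delta(\zeta-\xi^1/A_0)
\le\frac1k\sum_l\bigl[\Delta(\zeta+Y^l)+\Delta(\zeta-Y^l)\bigr]+2\Lambda'\gamma .
\]
Each pairwise difference of $\zeta-\xi^1/A_0$ lies between those of
$\zeta\pm Y^l$ for some $l$. So this point is in $\cB$, and the second term on
the left is nonnegative. Drop it, and replace $\xi^1/A_0$ by $\xi^\circ$ at cost
$\Lambda'\gamma$. Since $\E(\zeta+\xi^\circ)=\bar\varphi+\xi$, Jensen's
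inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AP} B.~Awerbuch and D.~Peleg. Sparse partitions. \emph{FOCS}, 1990.
\bibitem{AKMSV} K.~Axiotis, A.~Karczmarz, A.~Mukherjee, P.~Sankowski and
A.~Vladu. Decomposable submodular function minimization via maximum flow.
\emph{ICML}, 2021.
\bibitem{Bach} F.~Bach. Learning with submodular functions: a convex
optimization perspective. \emph{Found. Trends Mach. Learn.}, 2013.
\bibitem{BS} J.~L.~Bentley and J.~B.~Saxe. Decomposable searching problems I.
\emph{J. Algorithms}, 1980.
\bibitem{BBEMN} J.~Blikstad, J.~van den Brand, Y.~Efron, S.~Mukhopadhyay and
D.~Nanongkai. Nearly optimal communication and query complexity of bipartite
matching. \emph{FOCS}, 2022.
\bibitem{BSW} J.~van den Brand, Z.~Song and A.~Weng. Computing flows in
subquadratic space. arXiv:2605.09547.
\bibitem{BH} G.~Brigati and I.~Hartarsky. The normal contraction property for
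non-bilinear Dirichlet forms. \emph{Potential Anal.}, 2024.
\bibitem{CKLPPS} L.~Chen, R.~Kyng, Y.~P.~Liu, R.~Peng, M.~Probst Gutenberg and
S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time.
\emph{FOCS}, 2022.
\bibitem{DMS} K.~Ding, M.~Maros and G.~Scutari. A new decomposition paradigm for
graph-structured nonlinear programs via message passing. arXiv:2512.24676.
\bibitem{DJLPY} S.~Dong, H.~Jiang, Y.~T.~Lee, S.~Padmanabhan and G.~Ye.
Decomposable non-smooth convex optimization with nearly-linear gradient oracle
complexity. arXiv:2208.03811.
\bibitem{DPPPR} F.~Dufoulon, S.~Pai, G.~Pandurangan, S.~Pemmaraju and
P.~Robinson. Message optimality and message-time trade-offs for APSP and beyond.
arXiv:2504.21781.
\bibitem{EN} A.~Ene and H.~L.~Nguyen. Random coordinate descent methods for
minimizing decomposable submodular functions. \emph{ICML}, 2015.
\bibitem{FMV} U.~Feige, V.~S.~Mirrokni and J.~Vondr\'ak. Maximizing non-monotone
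submodular functions. \emph{SIAM J. Comput.}, 2011.
\bibitem{GLP} M.~Ghadiri, Y.~T.~Lee, S.~Padmanabhan, W.~Swartworth,
D.~P.~Woodruff and G.~Ye. Improving the bit complexity of communication for
distributed convex optimization. \emph{STOC}, 2024.
\bibitem{GJ} H.~Gholizadeh and Y.~Jiang. A subquadratic two-party communication
protocol for minimum cost flow. arXiv:2510.03427.
\bibitem{HRG} B.~Haeupler, H.~R\"acke and M.~Ghaffari. Hop-constrained expander
decompositions, oblivious routing, and distributed universal optimality.
\emph{STOC}, 2022.
\bibitem{HLB} D.~Hallac, J.~Leskovec and S.~Boyd. Network lasso: clustering and
optimization in large graphs. \emph{KDD}, 2015.
\bibitem{LS} Y.~T.~Lee and A.~Sidford. Path finding methods for linear
programming. \emph{FOCS}, 2014.
\bibitem{LKAF} Y.~Lin, Y.~Kuang, A.~Alacaoglu and M.~P.~Friedlander.
Decentralized optimization with topology-independent communication.
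arXiv:2509.14488.
\bibitem{Near} Maximum flow and minimum-cost flow in near-linear time.
arXiv:2612.21496.
\bibitem{MPVX} G.~L.~Miller, R.~Peng, A.~Vladu and S.~C.~Xu. Improved parallel
algorithms for spanners and hopsets. \emph{SPAA}, 2015.
\bibitem{MPX} G.~L.~Miller, R.~Peng and S.~C.~Xu. Parallel graph decompositions
using random shifts. \emph{SPAA}, 2013.
\bibitem{Murota} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{Razborov} A.~A.~Razborov. On submodular complexity measures. In
\emph{Boolean Function Complexity}, Cambridge University Press, 1992.
\bibitem{SLB} M.~Schmidt, N.~Le Roux and F.~Bach. Convergence rates of inexact
proximal-gradient methods for convex optimization. \emph{NIPS}, 2011.
\bibitem{SZA} S.~Shin, V.~M.~Zavala and M.~Anitescu. Decentralized schemes with
overlap for solving graph-structured optimization problems. arXiv:1810.00491.
\bibitem{VFA} K.~K.~T.~Vaidyan, M.~P.~Friedlander and A.~Alacaoglu. Convergence
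rate of the last iterate of stochastic proximal algorithms. arXiv:2602.05489.
\bibitem{deVos} T.~de Vos. Minimum cost flow in the CONGEST model.
\emph{SIROCCO}, 2023.
\end{thebibliography}
\end{document}
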